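\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]

\title{A Quadratic Threshold for Learning\\ Random Convolutional Networks with Stride One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a one-hidden-layer convolutional ReLU network with stride one, a Gaussian filter of length $r$, and $k$ Gaussian output weights. Both layers are unknown. We determine, up to logarithmic factors, when this network can be learned efficiently under every symmetric, bounded, nondegenerate input distribution. If $k\gg r^2$ or $r\gg k^2$, we give a polynomial time proper algorithm. If $\sqrt r\ll k\ll r^2$, we show that under Learning With Errors assumptions no polynomial time algorithm exists, even an improper one given noiseless labels. Both results come from an unconditional phase transition: the product of two Gaussian polynomials determines its factors precisely when one degree exceeds the square of the other, again up to logarithmic factors.
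\end{abstract}

\section{Introduction}
Symmetry of the inputs is one of the few weak assumptions known to make convolutional networks learnable. Goel, Klivans and Meka \cite{GKM} used it to learn a filter followed by average pooling, even with stride one. Du and Goel \cite{DG} allowed the output weights to be unknown too, but needed a stride larger than half the filter length. Their algorithm starts from the coordinates that lie in just one patch. With stride one, only the two end coordinates have this property. Can a typical network with two unknown layers still be learned?

The network in question is
\begin{equation}\label{eq:net}
f_{w,a}(x)=\sum_{j=0}^{k-1}a_j\,\sigma\Big(\sum_{i=0}^{r-1}w_ix_{i+j}\Big),\qquad x\in\R^{d},\quad d=r+k-1,
\end{equation}
where $\sigma$ is a ReLU or leaky ReLU, and $w\in\R^r$ and $a\in\R^k$ are independent standard Gaussian vectors.

\paragraph{Our Contributions}
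The answer depends on the shape of the network. As $k$ grows with $r$ held fixed, the problem is first easy, then hard, then easy again.

\begin{thm}[Main Theorem (Informal)]\label{thm:informal}
Let $k=r^{\beta}$ for a constant $\beta>0$. Consider learning \eqref{eq:net} under all symmetric, polynomially bounded and conditioned input distributions. If $\beta<1/2$ or $\beta>2$, a polynomial time algorithm learns a $1-o(1)$ fraction of networks. If $1/2<\beta<2$ and Learning With Errors (LWE) is hard, every polynomial time algorithm learns only an $o(1)$ fraction.
\end{thm}

Theorem~\ref{thm:main} is the formal version. The algorithm covers the symmetric isotropic distributions of \cite{DG}. The distributions in the lower bound have polynomial condition number, as \cite{GKM} allows, but need not be isotropic. As in \cite{DV}, they may depend on the network.

\paragraph{Technical Insights}
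Under symmetric inputs, linear regression returns the coefficients of the product $c(z)=w(z)a(z)$. The task is to decide which factor owns each root of $c$. Put $n=\min(r,k)$ and $N=\max(r,k)$.

A heuristic explains the threshold. Each factor has about $n$ roots at distance about $1/n$ from the unit circle, in a region of area about $1/n$. Such a root can move by $(nN)^{-1/2}$ before the Gaussian likelihood of the longer factor changes appreciably. About $n^2\cdot n\cdot(nN)^{-1}=n^2/N$ pairs of roots, one from each factor, are this close to each other. The two members of such a pair could be exchanged without detection.

When $n^2/N$ is small, we classify every root by an explicit quadratic statistic of $c$. When it is large, we exchange $t$ pairs to obtain $2^t$ nearly equally likely networks with the same linear part. We then construct inputs on which these networks perform LWE decryption exactly, with the $t$ exchange bits as the secret key.

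\paragraph{Related Work}
The reduction to the linear part is due to \cite{GKM} and was extended to two unknown layers in \cite{DG}. We also take the final sign test from \cite{DG}. Those papers consider nonrandom weights, but restrict the output layer or the stride. Analyses of gradient descent such as \cite{BG,DLTPS} require Gaussian inputs and disjoint patches.

The closest lower bound is by Daniely and Vardi \cite{DV}, whose model of learning a random network we follow. Under a random $K$-SAT assumption, they prove hardness for a random filter with disjoint patches, unit output weights and a clipped output, under unrestricted input distributions. Our lower bound holds for symmetric inputs, needs no clipping, and is matched by an algorithm. Obtaining hardness of learning from decryption goes back to Kearns and Valiant \cite{KV} and, for lattices and shallow networks, to Klivans and Sherstov \cite{KS}.

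That the ambiguities of a convolution are reassignments of roots is well known in blind deconvolution \cite{WJPH} and for linear convolutional networks \cite{KMMT}. Our test is related to classical covariance estimation for moving averages. Gaussian polynomials have been studied for their minimum modulus \cite{KSch}, their roots nearest the unit circle \cite{MS}, and their root separation \cite{MY}. We know of no earlier work that locates the threshold for recovering two of them from their product.

\paragraph{Organization}
Section~\ref{sec:pre} fixes notation and the learning model. Section~\ref{sec:main} states the assumptions, algorithm and theorems. Section~\ref{sec:proofs} proves the theorems from lemmas whose proofs are in the appendices. Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}
Throughout, $r,k\ge2$, $n=\min(r,k)$, $N=\max(r,k)$ and $\ell=\log N$. The letter $C$ denotes absolute constants that may change between occurrences.

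We identify $h\in\R^L$ with the polynomial $h(z)=\sum_{j<L}h_jz^j$, and call $L$ its length. Its reversal is $h^*(z)=z^{L-1}h(1/z)$. Integrals and function norms refer to the uniform probability measure on the unit circle $\T$, with variable $u$. Thus $\|h\|=\|h\|_2$ is also the Euclidean norm.

Write $(h\star x)_j=\sum_ih_ix_{i+j}$. The map $x\mapsto h\star x$ is the adjoint of multiplication by $h$, so $(h\tilde h)\star x=h\star(\tilde h\star x)$. We set $c=wa$. We also write $c=pg$, where $p$ is the factor of length $n$ and $g$ is the factor of length $N$.

An algorithm receives $r,k,B,\epsilon$ and independent examples $(x,f_{w,a}(x))$ with $x\sim\mathcal Z$. It \emph{learns} $(w,a)$ if, for every $B$, every $\mathcal Z$ satisfying Assumption~\ref{a:input}, and every $\epsilon\in(0,1]$, it outputs with probability at least $0.9$ a hypothesis $\hat f$ with
\[
\E_{x\sim\mathcal Z}\big[(\hat f(x)-f_{w,a}(x))^2\big]\le\epsilon .
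\]
It runs in polynomial time if both it and $\hat f$ run in time $T=\poly(N,B,1/\epsilon)$. Real numbers are presented to both with arbitrary rounding errors of size at most $2^{-T}$. The algorithm is \emph{proper} if $\hat f$ has the form \eqref{eq:net}.

\section{Main Result}\label{sec:main}
\subsection{Assumptions}
\begin{asmp}[Inputs]\label{a:input}
Under $\mathcal Z$, the vectors $x$ and $-x$ have the same law, $\Sigma:=\E[xx^\top]\succeq I$, and $\|x\|\le B$ almost surely.
\end{asmp}

\begin{asmp}[Network]\label{a:net}
The entries of $w$ and $a$ are independent $\mathcal N(0,1)$ variables. The activation is $\sigma(s)=\alpha s+(1-\alpha)s_+$, where $s_+=\max(s,0)$ and $\alpha\in[0,1)$ is a known constant.
\end{asmp}

The last assumption is used only for the lower bound. For a dimension $\kappa$, let $q$ be the power of two in $[\kappa^2,2\kappa^2)$. Let $\chi$ be the discrete Gaussian of width $\kappa$, conditioned to lie in $(-q/4,q/4)$. This conditioning has an exponentially small effect.

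\begin{asmp}[LWE \cite{Regev,BLPRS}]\label{a:lwe}
Let $\mathsf s\in\Z_q^\kappa$ be uniform. Circuits of size $\poly(\kappa)$ have advantage $o(1)$ in distinguishing independent samples $(\mathsf u,\langle\mathsf u,\mathsf s\rangle+\mathsf e \bmod q)$, with $\mathsf u$ uniform and $\mathsf e\sim\chi$, from uniform samples. The \emph{subexponential} version asserts this for size $2^{\kappa^{\delta_0}}$, for some $\delta_0\in(0,1)$.
\end{asmp}

\subsection{Algorithm}\label{sec:alg}
Set $\mu=(n^2/N)^{1/3}$ and $\tau_0=\mu/n^2=1/(N\mu^2)$. For $|z|<1$, write $\tau=1-|z|$ and $M=\min(n,1/\tau)$. Define a kernel, a statistic and a threshold by
\[
K_z(u)=\frac{(1-|z|^2)^2}{|1-\bar zu|^2\,(1-\bar zu)},\qquad
\Psi_c(z)=\int u^{n-1}|c(u)|^2K_z(u),\qquad
\Theta(z)=\ell^3n\,(\tau M)^2\sqrt{N/\tau}.
\]

\paragraph{Stage 1: Linear Regression}
Regress the labels on the inputs by least squares. Multiply the coefficient vector by $2/(1+\alpha)$ and call the result $\hat c$.

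\paragraph{Stage 2: Sorting the Roots}
Say that $z$ \emph{passes} if $|z|\le1-\tau_0$ and $|\Psi_{\hat c}(z)|\le\Theta(z)$. Let $\mathcal R$ and $\mathcal R^*$ be the sets of passing roots of $\hat c$ and $\hat c^*$. Let $\hat p$ be the polynomial
\[
\prod_{\zeta\in\mathcal R}(z-\zeta)\prod_{\zeta\in\mathcal R^*}(1-\zeta z),
\]
scaled to unit norm. Let $\hat g\in\R^N$ minimize $\|\hat p\hat g-\hat c\|$. Rename $\hat p,\hat g$ as $\hat w,\hat a$ according to their lengths.

\paragraph{Stage 3: Validation}
Return whichever of $(\hat w,\hat a)$ and $(-\hat w,-\hat a)$ has smaller squared error on fresh examples.

\subsection{Main Theorem}
\begin{thm}[Theorem~\ref{thm:informal} (Formal)]\label{thm:main}
Let $(w,a)$ be as in Assumption~\ref{a:net}.
\begin{enumerate}
\item[(a)] The algorithm above is proper and runs in polynomial time. With probability at least $1-C(n^2/N)^{1/3}\log^4N$ over $(w,a)$, it learns $(w,a)$.
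\item[(b)] Suppose Assumption~\ref{a:lwe} holds. Fix $\delta>0$ and any polynomial time algorithm. As $N\to\infty$ with $N\le n^{2-\delta}$, the probability that the algorithm learns $(w,a)$ tends to $0$. Under the subexponential version, this holds throughout the range $N\le n^2/(\log N)^{200/\delta_0}$.
\end{enumerate}
\end{thm}

The underlying statement about polynomials needs no complexity assumption.

\begin{thm}[Factoring a Random Product]\label{thm:factor}
Let $(w,a)$ be as in Assumption~\ref{a:net}.
\begin{enumerate}
\item[(a)] With probability at least $1-C\ell^4\mu$, the following holds for every real $\hat c$ with $\|\hat c-c\|\le\eta\le N^{-C}$. Stage 2 returns $(\hat p,\hat g)$ within distance $N^C\eta$ of one of the pairs $\pm(p/\|p\|,\ \|p\|g)$.
\item[(b)] If $N\le n^2/\ell^{41}$, no measurable function of $c$ equals the line $\R w$ with probability more than $C(N/n^2)^{1/20}$.
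\end{enumerate}
\end{thm}

\section{Proofs and Technical Insights}\label{sec:proofs}
We may assume that $N$ exceeds a large absolute constant. In proving the two parts (a), we may also assume $\ell^4\mu\le1$, which gives $\tau_0\ge1/N$. We work on the event of Lemma~\ref{lem:typical}, where in particular $\|w\|^2,\|a\|^2\le C\ell N$.

\subsection{Analysis of Stage 1}\label{sec:s1}
Since $\sum_ja_j(w\star x)_j=\langle c,x\rangle$, we have
\begin{equation}\label{eq:odd}
f_{w,a}(x)-f_{w,a}(-x)=(1+\alpha)\langle c,x\rangle .
\end{equation}
Symmetry then gives $\E[f_{w,a}(x)x]=\frac{1+\alpha}2\Sigma c$. The labels are bounded by $N^2B$, and $\Sigma\succeq I$. Applying Hoeffding's inequality to the entries of both moments shows that $\poly(N,B,1/\eta)$ examples give $\|\hat c-c\|\le\eta$ with probability $0.99$.

\subsection{Analysis of Stage 2}
On $\T$ we have $u^{n-1}|p|^2=pp^*$ and $\E|g|^2=N$. The kernel $K_z$ is the Poisson kernel times an analytic function that equals $1$ at $z$. Therefore
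\begin{equation}\label{eq:mean}
\E[\Psi_c(z)\mid p]=N\int pp^*K_z=N\,p(z)p^*(z).
\end{equation}
This mean vanishes at the roots of $p$. The analytic factor makes the kernel decay faster, which is needed for the next bound when $\tau\ll1/n$.

\begin{lem}[Fluctuations]\label{lem:fluct}
With probability $1-C/N$, every $z$ with $|z|\le1-\tau_0/2$ satisfies
\[
|\Psi_c(z)-Np(z)p^*(z)|\le\tfrac12N|p(z)p^*(z)|+\tfrac14\Theta(z).
\]
\end{lem}

\begin{lem}[No False Positives]\label{lem:false}
With probability $1-C\ell^4\mu$, every root $z$ of $g$ with $|z|\le1-\tau_0/2$ satisfies $N|p(z)p^*(z)|>5\Theta(z)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:factor}(a)]
By Lemma~\ref{lem:min}, with probability $1-C\ell^3\mu$ we have $\min_\T|p|\ge\tau_0\ell n^{3/2}\ge1/N$. Bernstein's inequality gives $|p'|\le C\sqrt\ell\,n^{3/2}$ on the unit disc. So every root of $p$ in that disc has $\tau\ge2\tau_0$.

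By Lemma~\ref{lem:fluct}, these roots satisfy $|\Psi_c|\le\Theta/4$. By the two lemmas together, the roots of $g$ with $\tau\ge\tau_0/2$ satisfy $|\Psi_c|>2\Theta$. The pair $(p^*,g^*)$ has the same law as $(p,g)$, and $\Psi_{c^*}=\Psi_c$. We may therefore assume the same statements for the reversals.

We now pass from $c$ to $\hat c$. By Lemma~\ref{lem:typical}, every root $\zeta$ of $c$ with $|\zeta|\le1$ has $|c'(\zeta)|\ge N^{-4}/4$. Also $|c''|\le N^4$ on $|z|\le1+1/N$, by Bernstein's inequality. Hence
\[
|c(z)|\ge N^{-4}|z-\zeta|/8\qquad\text{for }|z-\zeta|\le N^{-8}/8.
\]
For $\eta\le N^{-14}$, Rouch\'e's theorem gives exactly one root of $\hat c$ within $N^5\eta$ of $\zeta$. The same argument for $c^*$ handles the other roots of $c$, in the coordinate $1/z$. These neighborhoods are disjoint, so they account for all roots of $\hat c$.

On $|z|\le1-\tau_0/2$ we have $\Theta\ge N^{-2}$. There $\Psi$ and $\Theta$ are $N^C$-Lipschitz in $z$, and $\Psi$ is $N^C$-Lipschitz in the polynomial within distance $1$ of $c$. For $\eta\le N^{-C}$, the passing roots are thus exactly the perturbations of the roots of $p$ and $p^*$ in the unit disc.

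On $\T$, each factor in the product defining $\hat p$ has relative error at most $N^5\eta/\tau_0$. So $\hat p$ is within $N^C\eta$ of $\pm p/\|p\|$. Finally, $N^{-2}\le|p|/\|p\|\le N$ on $\T$. The least squares problem for $\hat g$ is therefore polynomially conditioned, which gives the bound on $\hat g$.
\end{proof}

The same margins absorb inverse polynomial numerical errors. The roots can be approximated in polynomial time \cite{Pan}, and so can $\Psi_{\hat c}$, by Riemann sums.

\subsection{Analysis of Stage 3}\label{sec:s3}
Scaling one layer by a positive number and the other by its inverse leaves the network unchanged. Since $\sigma$ is $1$-Lipschitz, one of the two candidates is within $N^CB\eta$ of $f_{w,a}$ on $\|x\|\le B$. Choose $\eta=1/\poly(N,B,1/\epsilon)$ so that this candidate has risk at most $\epsilon/2$. Both losses are bounded by $\poly(N,B)$. So polynomially many examples estimate both risks within $\epsilon/4$ with probability $0.99$, and then the selected candidate has risk at most $\epsilon$.

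\subsection{Exchanging Roots}\label{sec:swap}
For the lower bounds, put $t=\lfloor(n^2/N)^{1/20}\rfloor$. In all the ranges concerned, $t\ge\ell^2$ and $t^{20}\le n$. Set
\[
m=2t+1,\qquad \Delta=t^{-4}(nN)^{-1/2}.
\]
Let $\omega_1,\dots,\omega_t$ be the $m$-th roots of unity in the open upper half plane, and let
\[
U_i=\{z:\ |z-\omega_i|\le t^{-4},\ \ 1/n\le1-|z|\le3/n\}.
\]
A \emph{twin} in $U_i$ is an unordered pair $\{\zeta,\xi\}\subset U_i$, consisting of one root of $w$ and one root of $a$, such that
\begin{itemize}
\item $|\zeta-\xi|\le\Delta$, and no third root of $c$ is within $\Delta$ of either point;
\item $|c'(\zeta)|$ and $|c'(\xi)|$ are both at least $n^3|\zeta-\xi|/4$.
\end{itemize}
Let $\Omega$ be the set of $(w,a)$ such that $c$ has $d-1$ distinct roots and every $U_i$ contains a twin.

\begin{lem}[Twins Exist]\label{lem:twins}
$\prob(\Omega)\ge1-C/t$.
\end{lem}

On $\Omega$, select in each $U_i$ the twin whose midpoint is lexicographically least. Call it $\{\zeta_i,\xi_i\}$, where $w(\zeta_i)=a(\xi_i)=0$. Put $Q_{i,0}=(z-\zeta_i)(z-\bar\zeta_i)$ and $Q_{i,1}=(z-\xi_i)(z-\bar\xi_i)$. For $b\in\{0,1\}^t$ define
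\[
W_b=\prod_iQ_{i,b_i},\qquad A_b=\prod_iQ_{i,1-b_i},\qquad w^\circ=w/W_0,\qquad a^\circ=a/A_0,
\]
and
\[
S_b(w,a)=(w_b,a_b):=(w^\circ W_b,\ a^\circ A_b).
\]
All these pairs have product $c$. The two conditions in the list depend only on $c$, and distinct pairs satisfying them are disjoint. Thus $S_b$ preserves the set of twins, and is an involution of $\Omega$.

\begin{lem}[Exchanges Nearly Preserve the Law]\label{lem:law}
There is an event $\Omega_0\subset\Omega$ of probability $1-O(1/t)$ such that $\prob(S_bE)=(1+O(1/t))\prob(E)$ for all $b$ and all measurable $E\subset\Omega_0$. On $\Omega_0$, we have $\|w_b\|\le N$ for all $b$.
\end{lem}

Let $\Omega_1\subset\Omega_0$ be any event of probability $1-O(1/t)$, and let $\mathcal G$ be any measurable set of networks. Taking $E=\Omega_1$ shows that $\prob(S_b\Omega_1)=1-O(1/t)$. Taking $E=\Omega_1\cap S_b^{-1}\mathcal G$ then shows that this set has probability at least $\prob(\mathcal G)-C/t$. Averaging over $b$, we find $(w,a)\in\Omega_1$ with
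\begin{equation}\label{eq:cube}
2^{-t}\,\#\{b:(w_b,a_b)\in\mathcal G\}\ \ge\ \prob(\mathcal G)-C/t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:factor}(b)]
Let $\mathcal G$ be the set where the function is correct. The polynomials $w_b$ have different root sets, while the product $c$ stays the same. So the left side of \eqref{eq:cube} is at most $2^{-t}$.
\end{proof}

\subsection{Computing with the Exchange Bits}
A reduction must produce labels without knowing $b$, although both layers depend on $b$. We arrange this by combining neurons into groups whose total output weight is exactly $\pm1$ for every $b$, and switching off all other neurons. Write $f_b=f_{w_b,a_b}$.

\begin{lem}[Exact Simulation]\label{lem:gadget}
There is an event $\Omega_1\subset\Omega_0$ of probability $1-O(1/t)$ on which the following hold.
\begin{enumerate}
\item[(i)] For each $\gamma\in\Z_{\ge0}^t$ with $\|\gamma\|_1\le t$ and each $\phi:\{0,\dots,t\}\to\{0,1\}$, there is an input $x=x(\gamma,\phi)$ with $\|x\|\le N^C$ and
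\[
f_b(x)=\alpha\langle c,x\rangle+(1-\alpha)\,\phi(\langle\gamma,b\rangle)\qquad\text{for every }b.
\]
For fixed $(w,a)$, a circuit of size $\poly(N,T)$ computes $x(\gamma,\phi)$ to $T$ bits.
\item[(ii)] There is an input $x^+$ with $\|x^+\|\le N^C$ such that $f_b(x^+\pm e_j)=\langle c,x^+\pm e_j\rangle$ for every $b$ and every standard basis vector $e_j$.
\end{enumerate}
\end{lem}

\subsection{Putting Things Together: Proof of Theorem~\ref{thm:main}}
Part (a) follows from Sections~\ref{sec:s1}--\ref{sec:s3}. The event in Theorem~\ref{thm:factor}(a) depends only on $(w,a)$, so it serves for all $\mathcal Z$ and $\epsilon$ at once.

For (b), suppose an algorithm learns a set $\mathcal G$ of probability at least $\pi_0>0$ for infinitely many shapes in the stated range. By \eqref{eq:cube}, we can fix $(w,a)\in\Omega_1$ such that it learns $(w_b,a_b)$ for at least a $\pi_0/2$ fraction of $b$. We build a distinguishing circuit that depends on this $(w,a)$ but not on $b$.

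Let $\kappa=\lfloor(t/4)^{1/5}\rfloor$. Read the first $\kappa\log_2q$ bits of $b$ as the binary digits of a secret, $\mathsf s_i=\sum_h2^hb_{(i,h)}$. Uniform $b$ gives uniform $\mathsf s$.

Given a sample $(\mathsf u,\mathsf v)$ with entries in $\{0,\dots,q-1\}$, draw a uniform bit $\mathsf b$ and put $\mathsf v'=\mathsf v+\mathsf bq/2\bmod q$. Set $\gamma_{(i,h)}=2^h\mathsf u_i$, padded with zeros, so that $\|\gamma\|_1\le\kappa q^2\le t$. Let $\phi(j)=1$ if $\mathsf v'-j$ has distance at least $q/4$ from $q\Z$, and $\phi(j)=0$ otherwise. For an LWE sample, $\phi(\langle\gamma,b\rangle)=\mathsf b$. By Lemma~\ref{lem:gadget}(i), the circuit therefore knows the label of $x(\gamma,\phi)$.

Generate each input as follows. With probability $1/2$, take $x(\gamma,\phi)$ from a fresh sample. Otherwise take $x^+\pm e_j$, with the sign and $j$ uniform. In both cases, multiply by $\sqrt{2d}$ and by an independent uniform sign. The resulting distribution is symmetric and bounded by $B=N^C$. The second case alone gives $\Sigma\succeq I$. All labels are known from Lemma~\ref{lem:gadget}, positive homogeneity and \eqref{eq:odd}.

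Run the algorithm with $\epsilon=1$, enforcing its time bound and that of its hypothesis $\hat f$. On $\kappa$ fresh samples, predict $\mathsf b$ by rounding
\[
\frac{\hat f(\sqrt{2d}\,x)/\sqrt{2d}-\alpha\langle c,x\rangle}{1-\alpha},\qquad x=x(\gamma,\phi).
\]
Accept if at least three quarters of the predictions are correct.

With LWE samples, $\hat f$ has risk at most $1$ with probability at least $0.45\pi_0$. Inputs of the tested kind form a component of mass $1/4$, and a wrong prediction costs squared error $\Omega((1-\alpha)^2d)$. Such an $\hat f$ therefore errs with probability $o(1)$, and the circuit accepts with probability at least $0.45\pi_0-o(1)$.

With uniform samples, $\mathsf b$ is independent of $(\mathsf u,\mathsf v')$, and the circuit accepts with probability $o(1)$.

The circuit has size $\poly(N)$. If $N\le n^{2-\delta}$, then $\kappa=N^{\Omega(\delta)}$ and this size is $\poly(\kappa)$. If $N\le n^2/\ell^{200/\delta_0}$, then $\kappa^{\delta_0}\ge\ell^2/C$ and this size is below $2^{\kappa^{\delta_0}}$. Each case contradicts the corresponding version of Assumption~\ref{a:lwe}. \qed

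\section{Conclusion and Future Work}\label{sec:con}
A random stride-one network is determined by its linear part, up to sign, when one layer is quadratically longer than the other. It can then be learned efficiently. When the lengths are closer, the information missing from the linear part is enough to hold a cryptographic key.

We have not proved the lower bound for exactly isotropic inputs, or for an input distribution chosen independently of the weights. Our logarithmic factors are not optimized, and it would be interesting to find the exact window in Theorem~\ref{thm:factor}.

\begin{thebibliography}{99}\small
\bibitem{BLPRS} Z. Brakerski, A. Langlois, C. Peikert, O. Regev and D. Stehl\'e. Classical hardness of learning with errors. STOC, 2013.
\bibitem{BG} A. Brutzkus and A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. arXiv:1702.07966.
\bibitem{DV} A. Daniely and G. Vardi. Hardness of learning neural networks with natural weights. arXiv:2006.03177.
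\bibitem{DG} S. S. Du and S. Goel. Improved learning of one-hidden-layer convolutional neural networks with overlaps. arXiv:1805.07798.
\bibitem{DLTPS} S. S. Du, J. D. Lee, Y. Tian, B. P\'oczos and A. Singh. Gradient descent learns one-hidden-layer CNN: don't be afraid of spurious local minima. arXiv:1712.00779.
\bibitem{GKM} S. Goel, A. Klivans and R. Meka. Learning one convolutional layer with overlapping patches. arXiv:1802.02547.
\bibitem{KV} M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. J. ACM, 1994.
\bibitem{KS} A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. FOCS, 2006.
\bibitem{KMMT} K. Kohn, T. Merkh, G. Mont\'ufar and M. Trager. Geometry of linear convolutional networks. arXiv:2108.01538.
\bibitem{KSch} S. Konyagin and W. Schlag. Lower bounds for the absolute value of random polynomials on a neighborhood of the unit circle. Trans. AMS, 1999.
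\bibitem{MS} M. Michelen and J. Sahasrabudhe. Random polynomials: the closest roots to the unit circle. arXiv:2010.10869.
\bibitem{MY} M. Michelen and O. Yakir. Limit law for root separation in random polynomials. arXiv:2505.02723.
\bibitem{Pan} V. Pan. Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. J. Symbolic Comput., 2002.
\bibitem{Regev} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. Electron. Commun. Probab., 2013.
\bibitem{Smale} S. Smale. The fundamental theorem of algebra and complexity theory. Bull. AMS, 1981.
\bibitem{WJPH} P. Walk, P. Jung, G. Pfander and B. Hassibi. Blind deconvolution with additional autocorrelations via convex programs. arXiv:1701.04890.
\end{thebibliography}

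\appendix
\section{Useful Lemmas}
Here $h$ is a polynomial of length $L\in[2,N]$ with independent $\mathcal N(0,1)$ coefficients. The estimates in this section use standard arguments.

\begin{lem}\label{lem:typical}
With probability $1-C/N$, the following hold when $(h,\tilde h)$ is any of $(w,a)$, $(a,w)$, $(w^*,a^*)$, $(a^*,w^*)$.
\begin{enumerate}
\item[(i)] $|h(z)|^2\le C\ell\min(L,1/(1-|z|))$ for all $|z|\le1$.
\item[(ii)] Every root $\zeta$ of $h$ has $|\zeta h'(\zeta)|\ge N^{-2}/4$ and $|\tilde h(\zeta)|\ge N^{-2}$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\E|h(z)|^2\le\min(L,1/(1-|z|))$. With probability $1-C/N$, all coefficients are at most $N$ in absolute value, and then $h$ is $N^3$-Lipschitz on the unit disc. Gaussian tails on an $N^{-3}$-net give (i).

If $z$ is independent of $h_0$, then $\prob(|h(z)|<N^{-2})\le N^{-2}$. Apply this to $0$, to the critical points of $h$, and to the roots of $\tilde h$. The last case, with the roles exchanged, gives the second bound in (ii).

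For the first bound we use an argument of Smale \cite{Smale}. The disc of radius $N^{-2}$ about $0$ contains no critical value of $h$. So it carries a univalent branch of $h^{-1}$ sending $0$ to $\zeta$. This branch omits $0$, since $|h(0)|\ge N^{-2}$. Koebe's quarter theorem gives $|\zeta|\ge N^{-2}/(4|h'(\zeta)|)$.
\end{proof}

\begin{lem}\label{lem:min}
For $N^{-3}\le\delta\le1$, we have $\prob(\min_\T|h|\le\delta\ell L^{3/2})\le C\ell^3L^2\delta+C/N$.
\end{lem}
\begin{proof}
Let $J=\lceil1/\delta\rceil$, and consider the $2J$ angles $\theta=(j+\frac12)\pi/J$. By Lemma~\ref{lem:typical}(i) and Bernstein's inequality, the event forces $|h(e^{\mathrm i\theta})|\le C\delta\ell L^{3/2}$ at one of them.

View $h(e^{\mathrm i\theta})$ as a vector in $\R^2$. Two consecutive coefficients contribute a covariance matrix of determinant $\sin^2\theta$. By Minkowski's determinant inequality, the density of this vector is at most $C/(L|\sin\theta|)$. Now sum over the angles, using $\sum_\theta1/|\sin\theta|\le C\ell/\delta$.
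\end{proof}

\begin{lem}\label{lem:hw}
Let $G_z$ be deterministic bounded functions on $\T$, indexed by a subset of the unit disc, with $\|G_z-G_{z'}\|_\infty\le N^{10}|z-z'|$. With probability $1-C/N$, for all $z$,
\[
\Big|\int|h|^2G_z-L\int G_z\Big|\le C\ell\sqrt N\,\|G_z\|_2+N^{-3}.
\]
\end{lem}
\begin{proof}
The first integral is $h^\top Ah$, where $A$ is a Toeplitz matrix of Fourier coefficients of $G_z$. Thus $\operatorname{tr}A=L\int G_z$ and $\|A\|_F\le\sqrt L\|G_z\|_2$. The Hanson--Wright inequality \cite{RV}, applied to real and imaginary parts, gives
\[
\prob\big(|h^\top Ah-\operatorname{tr}A|>Cs\|A\|_F\big)\le4e^{-s}\qquad(s\ge1).
\]
Take $s=C\ell$ and a union bound over an $N^{-20}$-net. Extend to all $z$ using $\|h\|\le N$, which fails with probability at most $1/N$.
\end{proof}

\begin{lem}\label{lem:count}
For $|z_0|<1$, the expected number of roots of $h$ within $(1-|z_0|)/4$ of $z_0$ is at most $C$.
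\end{lem}
\begin{proof}
Let $V(z)=\E|h(z)|^2\asymp\min(L,1/(1-|z|))$. Then $\E\log|h(z)|=\frac12\log V(z)+O(1)$. The upper bound follows from concavity. The lower bound holds because the real or imaginary part has variance at least $V/2$. On the disc of radius $(1-|z_0|)/2$ about $z_0$, the function $V$ varies by a bounded factor. Take expectations in Jensen's formula on that disc.
\end{proof}

\begin{lem}\label{lem:pf}
Let $P,\tilde P$ be monic of degree $m-1$, with roots $z_j,\tilde z_j$. Suppose that $|z_j-\tilde z_j|\le\delta\le1/(2m^2)$, and that $|z_i-z_j|\ge1/m$ for $i\ne j$. Then
\[
\tilde P/P=1+\sum_j\frac{\rho_j}{z-z_j},\qquad|\rho_j|\le2\delta .
\]
If $P=1+z+\dots+z^{m-1}$, every coefficient of $\tilde P$ is within $2\delta m^2$ of $1$.
\end{lem}
\begin{proof}
The residue $\rho_j=(z_j-\tilde z_j)\prod_{i\ne j}\frac{z_j-\tilde z_i}{z_j-z_i}$ has modulus at most $\delta(1+\delta m)^m\le2\delta$. In the special case, the coefficients of $P/(z-z_j)$ have modulus at most $m$.
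\end{proof}

\section{Omitted Proofs}
\subsection{Proof of Lemma~\ref{lem:fluct}}
Condition on $p$ satisfying Lemma~\ref{lem:typical}(i). Then $\|p\|_\infty^2\le C\ell n$ and $\|p'\|_\infty^2\le C\ell n^3$, and likewise for $p^*$. Since $|p|=|p^*|$ on $\T$, we may compare $|p(u)|$ with the smaller of $|p(z)|$ and $|p^*(z)|$. This gives
\[
|p(u)|^2\le\min\big\{C\ell n,\ \ 2|p(z)p^*(z)|+C\ell n^3|u-z|^2\big\}.
\]
We have $|K_z(u)|\le4\tau^2/|u-z|^3$, and $\int|u-z|^{-2j}\le C\tau^{1-2j}$ for $j=1,3$. Hence $\|K_z\|_2\le C\tau^{-1/2}$ and $\|(u-z)^2K_z\|_2\le C\tau^{3/2}$. Since $\tau M=\min(1,n\tau)$,
\[
\|pp^*K_z\|_2\le C\tau^{-1/2}\big(|p(z)p^*(z)|+\ell n(\tau M)^2\big).
\]
Apply Lemma~\ref{lem:hw} to $g$ with $G_z=pp^*K_z$, and use \eqref{eq:mean}. The resulting coefficient of $|p(z)p^*(z)|$ is $C\ell\sqrt{N/\tau}\le C\ell\mu N\le N/2$. The remaining terms are at most $C\Theta/\ell+N^{-3}\le\Theta/4$. \qed

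\subsection{Proof of Lemma~\ref{lem:false}}
\paragraph{One point.}
Fix $z=\rho e^{\mathrm i\theta}$ with $\rho=1-\tau$, and let $\lambda\in(0,1]$. We claim that, for an absolute constant $C_0$,
\begin{equation}\label{eq:sb}
\prob\big(|p(z)p^*(z)|\le\lambda\tau M^2\big)\le
\begin{cases}C\lambda\log(e/\lambda)&\text{always},\\ C\lambda^2\log(e/\lambda)&\text{if }M|\sin\theta|\ge C_0.\end{cases}
\end{equation}
For $0\le j<n$ let $v^\pm_j=\rho^j\pm\rho^{n-1-j}$. The vectors $v^+$ and $v^-$ are orthogonal. For $j\le(n-1)/4$ we have $v_j^+\ge\rho^j$ and $v^-_j\ge\rho^j(1-\rho^{(n-1)/2})\ge\rho^j\tau M/C$. Therefore
\[
\|v^+\|\ge M^{1/2}/C,\qquad\|v^-\|\ge\tau M^{3/2}/C .
\]
Put $Z_\pm=\sum_jp_jv_j^\pm e^{\mathrm ij\theta}$. Then $2|p(z)|=|Z_++Z_-|$ and $2|p^*(z)|=|Z_+-Z_-|$. The larger of these is at least $|Z_-|$. So the event in \eqref{eq:sb} implies that, for one choice of sign,
\begin{equation}\label{eq:prod}
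|Z_+\pm Z_-|\,|Z_-|\le C\lambda\|v^+\|\|v^-\|.
\end{equation}

The wedge product of the complex coefficient vectors of $Z_+\pm Z_-$ and $Z_-$ has norm $\|v^+\|\|v^-\|$. By bilinearity, we can choose a real or imaginary part $X$ of the first form, and $Y$ of the second, whose wedge product has at least a quarter of this norm. That is,
\[
\sqrt{\operatorname{Var}(X\mid Y)\operatorname{Var}(Y)}\ge\|v^+\|\|v^-\|/4.
\]
Conditioning on $Y$ bounds the probability of \eqref{eq:prod} by $\E\min(1,C\lambda/|G|)$ with $G\sim\mathcal N(0,1)$. This proves the first case.

For the second case, the supremum and total variation of the sequence $v^+$ are $O(1)$, and those of $v^-$ are $O(\tau M)$. After scaling to unit norm, all four quantities are $O(M^{-1/2})$. Put $\tilde Z_\pm=Z_\pm/\|v^\pm\|$. Summation by parts bounds $|\E\tilde Z_+^2|$, $|\E\tilde Z_-^2|$ and $|\E\tilde Z_+\tilde Z_-|$ by $C/(M|\sin\theta|)$. The Hermitian covariance of $(\tilde Z_+,\tilde Z_-)$ is the identity. So for large $C_0$, its covariance as a vector in $\R^4$ is at least $I/4$.

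Both $\tilde Z_-$, and $\tilde Z_+$ given $\tilde Z_-$, then have bounded densities in the plane. The probability of \eqref{eq:prod} is at most $\E\min(1,C\lambda^2/|\tilde Z_-|^2)\le C\lambda^2\log(e/\lambda)$.

\paragraph{Summing over roots.}
The inequality $N|p(z)p^*(z)|\le5\Theta(z)$ is the event in \eqref{eq:sb} with
\[
\lambda=5\ell^3n\sqrt{\tau/N}\in[1/N,1].
\]
Condition on $g$, which is independent of $p$. Split the disc $\tau\ge\tau_0/2$ into $O(\ell)$ shells $s\le\tau\le2s$, with $s\ge\tau_0/4$ dyadic. A shell is covered by $C/s$ discs of the kind in Lemma~\ref{lem:count}. Its part with $M|\sin\theta|<C_0$ is covered by $C(1+1/(ns))$ such discs. The expected number of roots violating the lemma is thus at most
\[
C\ell\sum_s\Big[\frac1s\cdot\frac{\ell^6n^2s}{N}+\Big(1+\frac1{ns}\Big)\ell^3n\sqrt{\frac sN}\,\Big]
\le C\Big(\ell^8\mu^3+\ell^4\mu^{3/2}+\frac{\ell^4}{\sqrt{N\tau_0}}\Big)\le C\ell^4\mu .
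\]
Markov's inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:twins}}
Fix $i$, let $h$ be $w$ or $a$, and let $0<\varepsilon\le t^{-2}$. Call $z$ an \emph{$\varepsilon$-hit} for $h$ if
\[
|h(z)|\le\varepsilon n^{1/2}\quad\text{and}\quad n^{3/2}\le|zh'(z)|\le2n^{3/2}.
\]

\paragraph{Counting hits.}
Take $H$ deterministic points of $U_i$ whose arguments differ by at least $t^2/n$. We claim that at least $H\varepsilon^2/C$ of them are hits, except with probability $C/(H\varepsilon^2)+C/t^2$.

Consider the vector
\[
V_z=\big(n^{-1/2}h(z),\ n^{-3/2}zh'(z)\big)=n^{-1/2}\sum_jh_jz^j\,(1,\ j/n).
\]
Its Hermitian covariance has eigenvalues in $[1/C,C]$, because $h$ has length at least $n$ and $1-|z|\in[1/n,3/n]$. Every other second moment of $V_z$ and $V_{z'}$ has the form
\[
\frac1n\sum_j(j/n)^\nu\,|zz'|^je^{\mathrm ij\varphi},\qquad \nu\in\{0,1,2\}.
\]
Here $\varphi$ is a sum of two arguments or a difference of distinct ones. Summation by parts bounds this moment by $C/(n|1-e^{\mathrm i\varphi}|)\le C/t^2$. For sums of arguments we used $|1-\omega_i^2|\ge4/m$.

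So the density of $V_z$ on $\R^4$ is bounded above and below on the bounded set defining a hit. Each hit therefore has probability $\asymp\varepsilon^2$. On the product of two such sets, the joint density of $(V_z,V_{z'})$ is $1+O(t^{-2})$ times the product of the marginals. Chebyshev's inequality proves the claim.

\paragraph{Hits give roots.}
Lemma~\ref{lem:typical}(i) and Cauchy's estimates give
\begin{equation}\label{eq:der}
|h'(z)|\le tn^{3/2},\qquad|h''(z)|\le tn^{5/2}\qquad(|z|\le1-1/n).
\end{equation}
Let $z_0$ be a hit with $1-|z_0|\ge3/(2n)$. On the disc of radius $1/(2tn)$ about $z_0$, we have $|h'-h'(z_0)|\le n^{3/2}/2$. Any two points of this disc therefore satisfy
\begin{equation}\label{eq:inj}
|h(z)-h(z')|\ge n^{3/2}|z-z'|/2 .
\end{equation}
By Rouch\'e's theorem, $h$ has a root within $2\varepsilon/n$ of $z_0$.

\paragraph{Finding a twin.}
Choose at least $nt^{-6}/C$ points on $|z|=1-2/n$, within $t^{-4}/2$ of $\omega_i$, at angular spacing $2t^2/n$. Apply the claim to $w$ with $\varepsilon=t^{-2}$. This gives $H\ge nt^{-10}/C$ roots of $w$, whose arguments differ by at least $t^2/n$.

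Condition on $w$, and apply the claim to $a$ at these roots, with $\varepsilon=n\Delta/2$. Now
\[
H\varepsilon^2\ge t^{-18}n^2/(CN)\ge t^2/C .
\]
So, except with probability $C/t^2$, one of these roots $\zeta$ is a hit for $a$. It then has a root $\xi$ of $a$ within distance $\Delta$.

Inequality \eqref{eq:inj} holds for both polynomials within $2\Delta$ of $\zeta$, which rules out a third root there. It also gives $|c'(\zeta)|=|w'(\zeta)||a(\zeta)|\ge n^3|\zeta-\xi|/4$, and likewise at $\xi$. Thus $\{\zeta,\xi\}$ is a twin. Take a union bound over $i$, and add the failure probability of Lemma~\ref{lem:typical}. \qed

\subsection{Proof of Lemma~\ref{lem:law}}
For $|z|\le1-1/n$, the function $G_z(u)=1/(u-z)$ has $\int G_z=0$ and $\|G_z\|_2\le\sqrt n$. Let $\Omega_0$ be the intersection of $\Omega$, the event of Lemma~\ref{lem:typical}, and the events of Lemma~\ref{lem:hw} for this family with $h=w$ and $h=a$.

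\paragraph{The Gaussian density.}
By Lemma~\ref{lem:pf}, $w_b=w\,(1+\sum_\zeta\rho_\zeta G_\zeta)$ on $\T$. The sum runs over the $2t$ roots of $W_0$, and $|\rho_\zeta|\le2\Delta$. Expanding the square gives
\[
\big|\|w_b\|^2-\|w\|^2\big|\le Ct\Delta\,\ell\sqrt{Nn}+Ct^2\Delta^2n\|w\|_\infty^2\le C\ell t^{-3}.
\]
In particular $\|w_b\|\le N$. The same estimate holds for $a_b$. So $S_b$ changes the Gaussian density by a factor $1+O(1/t)$.

\paragraph{The Jacobian.}
For monic $Q$, the map $(Q,h)\mapsto Qh$ has absolute Jacobian $\prod_{Q(\zeta)=0}|h(\zeta)|$. To see this, express the differential $\dot Qh+Q\dot h$ by its quotient and remainder modulo $Q$. The matrix is block triangular, and its diagonal blocks are the identity and multiplication by $h$ modulo $Q$.

By iteration, the map $(Q_{1,0},\dots,Q_{t,0},w^\circ)\mapsto w$ has absolute Jacobian
\begin{equation}\label{eq:jac}
\prod_i|w^\circ(\zeta_i)|^2\prod_{i<j}|Q_{j,0}(\zeta_i)|^2 .
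\end{equation}
There is a corresponding formula for $a$. In these local coordinates, an exchange just permutes the quadratics. Its Jacobian is therefore the ratio of the products \eqref{eq:jac} after and before the exchange, times the same ratio for $a$.

The second product in \eqref{eq:jac} consists of $O(t^2)$ distances, each at least $1/m$ and each changing by at most $2\Delta$. It changes by a factor $1+O(t^3\Delta)$.

For the first product, \eqref{eq:der} gives $|a(\zeta_i)|\le tn^{3/2}|\zeta_i-\xi_i|$. The definition of a twin then gives $|w'(\zeta_i)|\ge n^{3/2}/(4t)$. Put $\tilde w=w/(z-\zeta_i)$. By Taylor's theorem and \eqref{eq:der},
\[
\tilde w(\xi_i)/\tilde w(\zeta_i)=1+O(t^2n\Delta)=1+O(t^{-2}).
\]
Dividing out the other $2t-1$ roots of $W_0$ costs a factor $1+O(t^2\Delta)$. Hence $w^\circ(\xi_i)/w^\circ(\zeta_i)=1+O(t^{-2})$ for each $i$. The same argument applies to $a$. The total Jacobian is $1+O(1/t)$.

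Finally, simple roots can locally be labeled by smooth functions of the coefficients. So $\Omega_0$ splits into countably many measurable pieces, on each of which $S_b$ exchanges fixed labels and agrees with a local diffeomorphism. Since $S_b$ is injective, the change of variables formula proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:gadget}}
For $0\le h<m^4$, let $I_h$ be the block of $m^2$ consecutive indices starting at $hm(m+1)$. These blocks are disjoint. They lie in $\{0,\dots,k-1\}$ because $k\ge t^{20}$. Divide them into $m$ groups of $m^3$ blocks.

Let $\Omega_1$ be the part of $\Omega_0$ on which $\min_\T|w|\ge N^{-3}$ and, in each group, the convex hull of the vectors $a|_{I_h}\in\R^{m^2}$ contains the ball of radius $1/2$ about $0$.

The first condition fails with probability $O(1/t)$, by Lemma~\ref{lem:min}. For the second, all the block vectors have norm at most $2m$, except with probability $m^4e^{-m^2/C}$. Take a $1/(4m)$-net of the unit sphere, of size at most $(12m)^{m^2}$. For a given net point and group, some block vector has inner product at least $1$ with that point, except with probability $e^{-m^3/C}$. After a union bound, each hull has support function at least $1/2$ in every direction. Thus $\prob(\Omega_1)=1-O(1/t)$.

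\paragraph{Step 1: Output weights independent of $b$.}
Let $F(z)=\prod_{A_0(\xi)=0}(z-\xi^{m+1})$. Since $\omega_i^{m+1}=\omega_i$, the roots of $F$ lie within $(m+1)t^{-4}$ of the nontrivial $m$-th roots of unity. By Lemma~\ref{lem:pf}, all coefficients of $F$ lie in $[1/2,2]$. So do all coefficients of every $W_b$.

Now $A_0$ divides $F(z^{m+1})$. Hence $E_b=F(z^{m+1})A_b/A_0$ is a monic polynomial of degree $m^2-1$, and
\[
F(z^{m+1})\,a_b(z)=E_b(z)\,a(z).
\]
Compare the coefficients at the last index of $I_h$:
\[
\sum_{i=0}^{m-1}F_{m-1-i}\,(a_b)_{(hm+i)(m+1)}=\langle E_b^*,\ a|_{I_h}\rangle .
\]
The zeroth entry of $E_b^*$ is $1$ for every $b$. In each group, both $e_0$ and $-e_0$ are nonnegative combinations of the vectors $a|_{I_h}$, with total weight $2$. Take the same combinations of the last identity. For each group $\iota=1,\dots,m$ we obtain vectors $v^{\iota,+},v^{\iota,-}\in[0,4]^k$, supported on the multiples of $m+1$ in that group, with
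\begin{equation}\label{eq:virtual}
\langle a_b,v^{\iota,\pm}\rangle=\pm1\qquad\text{for every }b.
\end{equation}

\paragraph{Step 2: Reading the bits.}
Define the real linear functional $\Lambda_i(W)=\operatorname{Re}\big(W(\zeta_i)/A_0(\zeta_i)\big)$ on $\R^m$. If $b_i=0$, then $\Lambda_i(W_b)=0$. If $b_i=1$, then
\[
\Lambda_i(W_b)=\operatorname{Re}\prod_{j:\,b_j=0}\frac{Q_{j,0}(\zeta_i)}{Q_{j,1}(\zeta_i)}=1+O(t^2\Delta).
\]
Comparing the other roots of $A_0$ with roots of unity gives
\[
|A_0(\zeta_i)|=(1+O(t^{-2}))\,|\zeta_i-\xi_i|\,\frac{m}{|\omega_i-1|}.
\]
Also $|\zeta_i-\xi_i|\ge N^{-2}/(tn^{3/2})$, by Lemma~\ref{lem:typical}(ii) and \eqref{eq:der}. So $\|\Lambda_i\|\le N^C$.

Put $\Lambda=\sum_i\gamma_i\Lambda_i$. Then $|\Lambda(W_b)-\langle\gamma,b\rangle|\le Ct^3\Delta\le1/4$. For each integer $j$ we thus have the exact identity
\[
\mathbf 1[\langle\gamma,b\rangle\ge j]=2\big(\Lambda(W_b)-j+\tfrac34\big)_+-2\big(\Lambda(W_b)-j+\tfrac14\big)_+ .
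\]
Constants are linear functionals of $W_b$ too, because $W_b$ is monic. Write $\phi$ as $\phi(0)$ plus a signed sum of at most $t$ steps. We obtain vectors $\psi_1,\dots,\psi_m\in\R^m$ of norm at most $N^C$, possibly zero, and signs $s_1,\dots,s_m$, such that
\begin{equation}\label{eq:relus}
\phi(\langle\gamma,b\rangle)=\sum_{\iota=1}^ms_\iota\,\langle\psi_\iota,W_b\rangle_+\qquad\text{for every }b.
\end{equation}

\paragraph{Step 3: Building the input.}
Define $y\in\R^{k+m-1}$ as follows. For each multiple $j$ of $m+1$ in group $\iota$, set
\[
(y_j,\dots,y_{j+m-1})=v^{\iota,s_\iota}_j\,\psi_\iota .
\]
These windows are disjoint and avoid the positions congruent to $-1$ modulo $m+1$. Let $Y=N^C$ bound their entries in absolute value. Put $-5mY$ in every position congruent to $-1$ modulo $m+1$, and $0$ in all remaining positions.

If $j$ is not a multiple of $m+1$, the window of length $m$ starting at $j$ contains an entry $-5mY$. Then $(W_b\star y)_j\le-\frac52mY+2mY<0$. Combining this with \eqref{eq:virtual} and \eqref{eq:relus},
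\[
\sum_j(a_b)_j\big((W_b\star y)_j\big)_+=\sum_\iota\langle a_b,v^{\iota,s_\iota}\rangle\,\langle\psi_\iota,W_b\rangle_+=\phi(\langle\gamma,b\rangle).
\]
On $\T$ we have $|w^\circ|\ge|w|/(2m)\ge N^{-4}$. So the map $x\mapsto w^\circ\star x$ from $\R^d$ to $\R^{k+m-1}$ has a linear right inverse of norm at most $N^4$. Let $x(\gamma,\phi)$ be the image of $y$ under this inverse. Then $w_b\star x=W_b\star y$, which gives the identity and the norm bound in (i).

A circuit only needs to store $c$, the $\Lambda_i$, the $v^{\iota,\pm}$ and the right inverse. These consist of polynomially many numbers, each bounded by $N^C$, and $O(T+\ell)$ bits of each suffice.

For (ii), use the right inverse to solve $w^\circ\star x^+=(N,\dots,N)$. Every entry of $w_b\star(x^+\pm e_j)$ is then at least $Nm/2-\|w_b\|>0$. All neurons are in their linear regime, so $f_b(x^+\pm e_j)=\langle c,x^+\pm e_j\rangle$. \qed

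\end{document}
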